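# Fast orthogonal polynomial transforms for arbitrary weights

Claude

*Autonomous unpublished manuscript*

### An approach by polynomial partitions

**Abstract.** We show that fast orthogonal transforms in two variables require neither a decomposition property nor a Gaussian cubature formula. Take any $M$ points in the plane, any positive weights, and $J$ degrees up to $n$, and let $N$ be the dimension of the polynomials of degree at most $n$. Then there is an orthonormal polynomial basis, adapted to these degrees, whose Fourier matrix is within $\varepsilon$ of a product of $J^2(M+N)^{1+o(1)}\log^2(1/\varepsilon)$ plane rotations. The bound does not depend on the position of the points, on the weights, or on a condition number. In $d$ variables the exponent $1$ becomes $2-2/d$. The basis depends on $\varepsilon$, and the cost of finding the rotations is not estimated. In contrast, if every degree is to be respected and the transform is to be exact, we prove a lower bound of order $N^{\omega/2}$ for certain Gauss–Jacobi transforms, where $\omega$ is the exponent of matrix multiplication.

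## 1 Introduction

The algorithm of Cooley and Tukey [7] factors an orthogonal transform into sparse matrices. Algebraic signal processing explains this factorization, and those of the cosine transforms, by the decomposition property of monomials and Chebyshev polynomials [20]. In one variable this property only saves logarithmic factors. Driscoll, Healy and Rockmore [8] showed that *every* family of orthogonal polynomials has an $O(N\log^2N)$ transform; see [23] for approximate algorithms. Gaussian quadrature makes all of these transforms orthogonal.

Seifert [22] carried both constructions over to several variables. He derived fast algorithms from module induction and from the decomposition property, and orthogonal transforms from a multivariate Gauss–Jacobi procedure. As he points out, both hypotheses are rarely met. The first comes with no general bound on the cost, and the second needs a Gaussian cubature formula. This leaves open whether transforms that are both fast and orthogonal are confined to a few special weights.

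The known fast algorithms use special structure. Besides the weight lattices of [22], they cover families that are built from univariate ones, as on triangles, disks and spheres [19]. For a class of regions bounded by algebraic curves, Yao, Fasondini and Olver [25] obtain transforms of degree $n$ in $O(n^3)$ operations. Here $N\sim n^2/2$, so this is $O(N^{3/2})$. It is also the size of the matrices in the three-term recurrence [24] of a general bivariate weight.

For general point sets the results concern non-orthogonal bases. After precomputation, polynomials in the monomial basis can be evaluated at generic points in quasi-linear time [17]. Nonuniform Fourier matrices in two variables have been compressed by hierarchical low-rank methods [15]. But an approximation of a Vandermonde matrix determines its column space only up to its condition number, which can be arbitrarily large. We are not aware of a nearly linear orthogonal transform for general weights in the literature.

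We show that such a transform always exists, in the following sense. Let $\mu$ be a measure on the plane with finite moments that is not supported on an algebraic curve. Then the polynomials of degree at most $n$ have a $\mu$-orthonormal basis whose degrees are minimal up to a factor $1+1/\log n$, and whose transform is within $\varepsilon$ of a product of
$$N^{1+o(1)}\log^2(1/\varepsilon)$$
plane rotations. The transform acts on the samples at $O(N)$ cubature nodes. Its inverse has the same cost, and both directions are numerically stable.

Three restrictions should be kept in mind. The factorization is approximate. The work needed to find it is not counted. Finally, the basis is supplied by the construction, and it mixes orthogonal polynomials of nearby degrees. In [22] two bases count as insignificantly different if they mix only polynomials of the same degree. We show that with this smaller freedom an exact transform of cost $N^{1+o(1)}$ for all weights would imply $\omega=2$. This holds even for weights that have a Gaussian cubature formula of the relevant degree.

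The main step is an area law for the Christoffel–Darboux kernel of an arbitrary weighted point set. The points can be divided recursively so that the numerical ranks of the couplings between the parts are, on the whole, nearly as small as the perimeters of squares in a grid. The proof draws on several known ideas.

- Dividing a point set by polynomials goes back to Guth and Katz [13]. We need cuts that stay away from all points, and obtain them from the isotropic position of Barthe [1] and Forster [10] together with random hyperplanes [12].
- The cuts are approximated by Newman's rational functions [18]. Rational approximation is a standard tool for bounding singular values [3]. Bounds of perimeter type for Fourier frames on a fixed region appear in [16].
- The passage from small ranks to a fast algorithm follows nested dissection [11], hierarchically semiseparable matrices [6], and the compression of projections by rotations of Fishman and White [9].

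The paper is organized as follows. Sect. 2 derives a sparse orthogonal factorization from a recursive division of the points. Sect. 3 proves the area law. Sect. 4 combines the two into the main result, Theorem 3. Sect. 5 proves the lower bound for transforms that respect every degree.

## 2 Orthogonal transforms and cluster trees

Throughout, $d\ge2$ is fixed, and constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $d$. Logarithms are to base $2$, and matrix norms are spectral norms. We write $\Pi_k^d$ for the real polynomials of degree at most $k$ in $d$ variables. We shall use
$$
\dim\Pi_k^d\ge(k/d)^d,\qquad \dim\Pi_k^d-\dim\Pi_{k-1}^d\le(k+1)^{d-1}. \tag{1}
$$

Let $X\subset\mathbb R^d$ be a set of $M$ points with weights $w_x>0$. The signals of the associated model are the polynomials modulo the ideal of $X$, that is, the functions on $X$. We represent a signal $f$ by the vector $(\sqrt{w_x}f(x))_{x\in X}$, so that the weighted inner product becomes the standard one on $\mathbb R^X$.

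Let $S_k\subseteq\mathbb R^X$ be the image of $\Pi_k^d$, with $S_k=0$ for $k<0$. Let $K_k$ be the orthogonal projection onto $S_k$. Its matrix is the Christoffel–Darboux kernel, scaled by the square roots of the weights. Functions on $X$ act on $\mathbb R^X$ by pointwise multiplication, and
$$
pS_k\subseteq S_{k+D}\qquad\text{for }p\in\Pi_D^d. \tag{2}
$$
The indicator function of $A\subseteq X$ is $1_A$.

An orthonormal basis $\varphi_1,\dots,\varphi_M$ of the signals has the orthogonal Fourier matrix $F=[\sqrt{w_x}\varphi_i(x)]_{x,i}$.

**Definition 1.** An orthogonal matrix $F$ is *adapted* to the degrees $n_1<\dots<n_J$ if each $S_{n_j}$ is spanned by columns of $F$. It is *graded* if this holds for every $S_k$.

When $(X,w)$ is a Gaussian cubature formula, the graded matrices are the Gauss–Jacobi transforms of [22], for all choices of orthonormal bases in the individual degrees.

A *rotation* is a matrix that rotates two coordinates and fixes the others. To factor an adapted matrix into rotations we group the points recursively. For a matrix $K$ and $A\subseteq X$, let $r_\delta(K,A)$ be the number of singular values of $1_{X\setminus A}K1_A$ that exceed $\delta$. Given the degrees $n_j$, put
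$$
r(A)=\sum_{j=1}^J r_\delta(K_{n_j},A).
$$

**Definition 2.** A *cluster tree* $\mathcal T$ is a rooted tree of subsets of $X$, with root $X$, in which the children of each inner node partition that node. Its cost is
$$
\operatorname{cost}_\delta(\mathcal T)=\sum_{A\text{ leaf}}|A|^2+\sum_{A\text{ inner}}\Big(\sum_{A'\text{ child of }A}r(A')\Big)^2 .
$$

We need two facts from linear algebra. First, if $P$ and $K$ are orthogonal projections, then $PK(I-P)KP=PKP-(PKP)^2$. So the singular values of $(I-P)KP$ are the numbers $\sqrt{\kappa(1-\kappa)}$, where $\kappa$ runs over the eigenvalues of $PKP$. Second, if $Z$ has independent columns and singular values $s_i$, then its polar factor $Z(Z^\top Z)^{-1/2}$ has orthonormal columns. Its distance from $Z$ is $\max|s_i-1|\le\|Z^\top Z-I\|$.

**Theorem 1 (Orthogonal FFT from a cluster tree).** *Let $\mathcal T$ have depth at most $H$, let $0<\varepsilon\le1/2$, and put $\delta=\varepsilon(24M^2)^{-H-2}$. There are an orthogonal matrix $F$ adapted to $n_1,\dots,n_J$ and a product $G$ of at most $2\operatorname{cost}_\delta(\mathcal T)$ rotations with $\|F-G\|\le\varepsilon$.*

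*Proof.* Put $\Theta=24M^2$. Let $E_j=K_{n_j}-K_{n_{j-1}}$ for $1\le j\le J+1$, where $K_{n_0}=0$ and $K_{n_{J+1}}=I$. These are mutually orthogonal projections with sum $I$. We discard those that vanish, so at most $M$ remain. By Weyl's inequality for singular values,
$$
\sum_j r_{2\delta}(E_j,A)\le2r(A). \tag{3}
$$
Call a unit vector $z$ *$\beta$-pure with label $j$* if $\|z-E_jz\|\le\beta$.

We start from the standard basis and work from the leaves to the root. After a node $A$ of height $h$ has been treated, we shall have an orthonormal basis of $\mathbb R^A$ with two kinds of vectors. The *finished* vectors are $\Theta^{h+1}\delta$-pure and are never changed again. There are at most $2r(A)$ *active* vectors.

To treat $A$, let $Y$ be the span of the active vectors of its children, or $Y=\mathbb R^A$ if $A$ is a leaf. Let $P$ be the projection onto $Y$. Put $\beta=\Theta^h\delta$ and $\sigma=3\sqrt M\beta$. The choice of $\delta$ gives $6M\sigma<1/2$.

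The projection $1_A-P$ has the finished vectors of the descendants as a basis of its range. Each such vector $z$ is $\beta$-pure, so $E_jz$ is within $\beta$ of $z$ or of $0$. Hence $\|(1_A-P)E_jP\|\le\sqrt M\beta$. Since
$$
(I-P)E_jP=1_{X\setminus A}E_j1_AP+(1_A-P)E_jP,
$$
this matrix has at most $r_{2\delta}(E_j,A)$ singular values above $\sigma$. With that many exceptions, every eigenvalue of $PE_j|_Y$ is therefore at most $2\sigma^2$ or at least $1-2\sigma^2$.

For each $j$ select an orthonormal basis of eigenvectors for the eigenvalues at least $1-2\sigma^2$. These vectors are $\sqrt2\sigma$-pure with label $j$. Let $p$ be their total number. The traces of the $PE_j|_Y$ add up to $\dim Y$, so (3) gives
$$
p(1-2\sigma^2)\le\dim Y\le p+2r(A)+2\sigma^2M^2 .
$$
As $2\sigma^2M^2<1/2$, we get $p\le2M$ and $\dim Y-p\le2r(A)$.

Selected vectors with different labels have inner product at most $3\sigma$ in absolute value. Their Gram matrix is thus within $6M\sigma$ of the identity. Taking the polar factor gives $p$ orthonormal vectors in $Y$ that are $8M\sigma$-pure, and $8M\sigma\le\Theta\beta$. We declare them finished, and complete them by active vectors to an orthonormal basis of $Y$.

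After changing one sign if necessary, this change of basis in $Y$ is a product of at most $(\dim Y)^2/2$ rotations. Summing over the nodes gives at most $2\operatorname{cost}_\delta(\mathcal T)$ rotations.

Since $r(X)=0$, no active vector is left at the root. So all columns of the resulting product $G$ are $(\varepsilon/\Theta)$-pure. Replace each column $z$ with label $j$ by $E_jz$, and call the new matrix $Z$. Then $\|Z-G\|\le\sqrt M\varepsilon/\Theta\le\varepsilon/2$, so the polar factor $F$ of $Z$ satisfies $\|F-G\|\le\varepsilon$. The matrix $Z^\top Z$ is block diagonal with respect to the labels. Hence each column of $F$ lies in the range of one $E_j$, and $F$ is adapted. ∎

## 3 Christoffel–Darboux kernels and polynomial partitions

We now look for a cluster tree of small cost. If $1_A$ were a polynomial of low degree, then by (2) it would nearly preserve $S_k$, and $r(A)$ would be small. Rational functions are just as good for this purpose, and they approximate indicator functions much better.

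**Definition 3.** A *denominator of order $D$* is a polynomial $v\in\Pi_D^d$ that is positive on $X$. The number $D$ is part of the data, and orders add when denominators are multiplied. A set $A\subseteq X$ is *resolved by $v$ with error $\eta$* if there is $u\in\Pi_D^d$ with $0\le u\le v$ and $|u/v-1_A|\le\eta$ on $X$.

If $v$ resolves $A$ with error $\eta$ and $v'$ resolves $A'$ with error $\eta'$, then $vv'$ resolves $A\cap A'$ with error $\eta+\eta'$.

For a degree $k$ and a denominator $v$ of order $D$, (2) gives
$$
vS_{k-D}\subseteq S_k\subseteq v^{-1}S_{k+D}.
$$
Let $K^-$ and $K^+$ be the projections onto the smallest and the largest of these spaces. We define a positive measure on $X$ by
$$
\nu_v^k(A)=\operatorname{tr}\big(1_A(K^+-K^-)\big).
$$
Each point has mass at most $1$. This measure takes the place of the perimeter. It bounds the ranks of all resolved sets at once.

**Proposition 1.** *Let $v,v'$ be denominators of orders $D,D'$.*

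*i.) The measure $\nu^k_{vv'}-\nu^k_v$ is nonnegative, and its total mass is at most $2D'(k+D+D'+1)^{d-1}$.*

*ii.) If $v$ resolves $A$ with error $\eta\le\delta/2$, then $r_\delta(K_k,A)\le2\nu_v^k(A)$.*

*Proof.* By (2), passing from $v$ to $vv'$ enlarges the range of $K^+$ and shrinks that of $K^-$. By (1), each dimension changes by at most $D'(k+D+D'+1)^{d-1}$. This proves i.).

For ii.) write $K=K_k$. Multiplication by $u/v$ maps $S_k$ into $v^{-1}S_{k+D}$, and it maps $vS_{k-D}$ into $S_k$. Therefore
$$
\|(I-K^+)1_AK\|\le\eta,\qquad\|K^-1_A(I-K)\|\le\eta .
$$
Let $z\in\mathbb R^A$ be a unit eigenvector of $1_AK1_A$ whose eigenvalue satisfies $\kappa(1-\kappa)>\delta^2$. Then
$$
z=\kappa^{-1}1_AKz=(1-\kappa)^{-1}1_A(I-K)z,
$$
with $\|Kz\|^2=\kappa$ and $\|(I-K)z\|^2=1-\kappa$. It follows that
$$
\|(I-K^+)z\|\le\frac{\eta}{\sqrt\kappa}\le\frac12,\qquad \|K^-z\|\le\frac{\eta}{\sqrt{1-\kappa}}\le\frac12 .
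$$
Hence $\langle z,(K^+-K^-)z\rangle\ge1/2$. There are $r_\delta(K,A)$ orthonormal vectors of this kind in $\mathbb R^A$, and $K^+-K^-$ is positive semidefinite. Summing over them gives the claim. ∎

Next we construct denominators of low order that resolve many small sets. List the monomials by increasing degree. We call $X$ *generic* if, for every $m\le M$, the first $m$ monomials are linearly independent on every subset of $m$ points. This excludes the zeros of finitely many nonzero polynomials in the coordinates, so generic configurations are dense. None of the estimates below depends on how close $X$ is to being non-generic.

**Proposition 2.** *Let $X$ be generic with $M\ge3$, and let $0<\eta\le1/2$. There is a number $L\ge1$, depending only on $d,M,\eta$, with $L=O(\log^2M\,\log(M/\eta))$ and the following property. Let $Q\ge1$, and let $\lambda\colon X\to[0,1/2]$ have total mass at most $Q$. Then there are a partition of $X$ into parts of $\lambda$-mass at most $2$, and a denominator of order at most $LQ^{1/d}$ that resolves every union of parts with error $\eta$.*

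*Proof.* Put $m=\lfloor\lambda(X)\rfloor+1$. Then $\lambda(X)<m<M$ and $m\le2Q$. So we can choose numbers $c_x\in(0,1)$ with $c_x\ge\lambda(x)$ and $\sum_xc_x=m$. Let $e(x)\in\mathbb R^m$ be the vector of the first $m$ monomials. By (1) their degrees are at most $D_0=O(Q^{1/d})$.

*Isotropic position.* We recall the argument behind the theorem of Barthe and Forster [1, 10]. For $t\in\mathbb R^X$ put
$$
W(t)=\sum_x\exp(t_x)\,e(x)e(x)^\top,\qquad \Psi(t)=\ln\det W(t)-\sum_xc_xt_x .
$$
The function $\Psi$ does not change when a constant is added to $t$. Let $I$ index $m$ largest entries of $t$, and let $\tau$ be the smallest of these. By the Cauchy–Binet formula and genericity,
$$
\Psi(t)\ge\text{const}+\sum_{x\in I}(1-c_x)(t_x-\tau)+\sum_{x\notin I}c_x(\tau-t_x).
$$
The right side tends to infinity with $\max t-\min t$, so $\Psi$ has a minimum. At the minimum, $\exp(t_x)\,e(x)^\top W^{-1}e(x)=c_x$ for all $x$. Put $y(x)=W^{-1/2}e(x)$ and $\hat y(x)=y(x)/\|y(x)\|$. Then $\sum_xc_x\hat y(x)\hat y(x)^\top$ is the identity, and so
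$$
\sum_{x'\in X}c_{x'}\langle\hat y(x),\hat y(x')\rangle^2=1\qquad\text{for every }x\in X .
$$
Call $x'$ a neighbour of $x$ if $\langle\hat y(x),\hat y(x')\rangle^2\ge1/2$. The neighbours of any point have $\lambda$-mass at most $2$.

*Random cuts.* Put $T=4\lceil\log M\rceil$ and $\ell=2\lceil\log M\rceil+4$. For $1\le i\le T$ let $f_i=\langle a_i,y\rangle$ and $g_i=\langle a_i',y\rangle$, where the $a_i,a_i'$ are independent standard Gaussian vectors. These are polynomials of degree at most $D_0$.

If $x$ and $x'$ are not neighbours, the angle between $y(x)$ and $y(x')$ is $\pi p$ with $1/4\le p\le3/4$. So $f_ig_i$ has different signs at $x$ and $x'$ with probability $2p(1-p)\ge3/8$. The probability that some such pair is separated by no $f_ig_i$ is at most $\binom M2(5/8)^T<1/2$.

Each ratio $f_i(x)/g_i(x)$ has the standard Cauchy distribution. Hence the condition
$$
2^{-\ell}\le|f_i(x)/g_i(x)|\le2^\ell\qquad\text{for all }i\text{ and all }x\in X \tag{4}
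$$
fails with probability at most $2TM2^{-\ell}\le1/2$. We fix a choice for which neither failure occurs, and partition $X$ by the signs of $f_1g_1,\dots,f_Tg_T$. Each part consists of neighbours of any one of its points, so it has mass at most $2$.

*The denominator.* Choose an integer $s=O(\log(M/\eta))$ with $T9^{-s}\le\eta$. Following Newman [18], put
$$
P_i^{\pm}=\prod_{j=-\ell}^{\ell}(2^jg_i\pm f_i)^{2s},\qquad v=\prod_{i=1}^T(P_i^++P_i^-).
$$
At a point of $X$ where $f_ig_i>0$, all quotients $|2^jg_i-f_i|/|2^jg_i+f_i|$ are at most $1$. By (4) one of them is at most $1/3$. So $P_i^+>0$ and $P_i^-\le9^{-s}P_i^+$ there. Where $f_ig_i<0$ the roles are exchanged.

Thus $v$ is a denominator of order $2sT(2\ell+1)D_0$, which has the required size. The functions $v^{-1}\prod_iP_i^{\sigma_i}$, for $\sigma\in\{+,-\}^T$, are nonnegative on $X$ and add up to $1$. At each point, the function that belongs to the sign pattern of that point is at least $1-\eta$. Summing over a set of patterns therefore resolves the corresponding union of parts. ∎

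One difficulty remains. Proposition 2 can spread the measure $\nu_v^k$ created by earlier cuts. But a new cut creates new mass, which may concentrate on a few sets, and the cost is quadratic in this mass. We therefore cancel the cut on those sets and cut them again. Since they are few, the second attempt needs a denominator of lower order.

**Theorem 2 (Area law).** *Let $X\subset\mathbb R^d$ be any set of $M$ points with positive weights. Let $n_1<\dots<n_J=n$ be degrees, let $0<\delta\le1/2$, and put $\bar M=M+\dim\Pi_n^d$. There is a cluster tree of depth at most $\lceil\sqrt{\log\bar M}\rceil$ with*
$$
\operatorname{cost}_\delta(\mathcal T)\le J^2\,\bar M^{2-2/d}\,2^{C\sqrt{\log\bar M}}\,\log^2(1/\delta).
$$

*Proof.* We first assume that $X$ is generic and that $M\ge\max(3,\dim\Pi_n^d)$. In this case we prove the statement with $M$ in place of $\bar M$.

Let $\nu_v$ be the average of the $J$ measures $\nu_v^{n_j}$. Put
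$$
H=\lceil\sqrt{\log M}\rceil,\quad b=10^d2^H,\quad B=5b,\quad\rho=(5^HM)^{1/d},\quad\eta=\frac\delta{2H}.
$$
Then $b^H\ge M$, and $n\le d\rho$ by (1). With $L$ from Proposition 2, put
$$
a=2L(8b)^{1/d}\big((d+H+1)\rho\big)^{d-1},\qquad \theta_i=2B^2a\,B^{-i(1-1/d)} .
$$

A *stage* $(\mathcal C,v,i,t)$ consists of a nonempty family $\mathcal C$ of disjoint nodes still to be treated, a denominator $v$, and integers $0\le i\le t\le H$. We require the following.

(a) The family $\mathcal C$ has at most $B^i$ members. They lie at depth $t$ and have at most $Mb^{-t}$ points each.

(b) The order of $v$ is at most $t\rho$, and $v$ resolves each member with error $t\eta$.

(c) Each member $A$ satisfies $\nu_v(A)\le\theta_i$.

The first stage is $(\{X\},1,0,0)$. We describe how a stage is treated.

*Cutting.* Members with at most $16bL^d$ points become leaves and are removed. If any member remains, then $16bL^db^t<M$. This implies
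$$
t<H,\qquad L(8bB^i)^{1/d}\le\rho,\qquad\theta_i\ge2B^2\ge16b . \tag{5}
$$
For $x$ in a remaining member $A$ put
$$
\lambda(x)=\frac{4b}{|A|}+\frac{4b\,\nu_v(\{x\})}{\theta_i},
$$
and put $\lambda=0$ elsewhere. Then $\lambda\le1/2$ and $\lambda(A)\le8b$. Apply Proposition 2 with $Q=8bB^i$. We get a partition of $X$ and a denominator $v'$, whose order is at most $\rho$ by (5).

Inside each $A$, collect the pieces of this partition into groups, closing a group as soon as its $\lambda$-mass reaches $2$. This gives at most $4b+1\le B$ groups $A'$, each of mass at most $4$. Hence
$$
|A'|\le|A|/b,\qquad\nu_v(A')\le\theta_i/b. \tag{6}
$$
Each group is resolved by $vv'$ with error $(t+1)\eta\le\delta/2$.

*Accepting and rejecting.* By Proposition 1 i.), the measure $\iota=\nu_{vv'}-\nu_v$ is nonnegative and has total mass at most $aB^{i/d}$. We accept $A$ if $\iota(A)\le\theta_i/(2B)$, and reject it otherwise.

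Fewer than $B^{i-1}$ members are rejected, so there are none if $i=0$. Their groups are discarded. Since $\theta_{i-1}\ge\theta_i$, the rejected members, if any, form a stage with data $(v,i-1,t)$.

The groups of an accepted member become its children. By (6) and $B^{1/d}\ge10$ they satisfy
$$
\nu_{vv'}(A')\le\frac{5\theta_i}{B}+\frac{\theta_i}{2B}\le\theta_iB^{1/d-1}=\theta_{i+1}.
$$
So all these children together form a stage with data $(vv',i+1,t+1)$.

*Counting.* Each stage has at most two successors. Along a chain of successors, $t$ increases at most $H$ times. Since $i\ge0$, it follows that $i$ decreases at most $H$ times. The process therefore ends after fewer than $2^{2H+1}$ stages, with a cluster tree of depth at most $H$.

For an accepted member $A$, Proposition 1 ii.) gives
$$
\sum_{A'}r(A')\le2J\nu_{vv'}(A)\le4J\theta_i .
$$
As $d\ge2$, the members accepted in one stage contribute at most $B^i(4J\theta_i)^2\le64J^2B^4a^2$ to the cost. All leaves together contribute at most
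$$
M\min(M,16bL^d)\le16b\,M^{2-2/d}L^2 .
$$
Since $B=2^{O(H)}$ and $a=LM^{1-1/d}2^{O(H)}$, the total is at most $J^2L^2M^{2-2/d}2^{O(H)}$. This is the required bound, because $L\le2^{O(H)}\log(1/\delta)$.

*Arbitrary sets.* The case $M=1$ is trivial. Otherwise add to $X$ a disjoint set of $\dim\Pi_n^d$ points that is unisolvent for $\Pi_n^d$, and give each new point the weight $\tau>0$. Choose a basis of $\Pi^d_{n_j}$ that is orthonormal for the counting measure on the new points. Let $V$ be its weighted Vandermonde matrix on $X$. The $X\times X$ block of the new projection of degree $n_j$ is
$$
V(V^\top V+\tau I)^{-1}V^\top,
$$
which tends to $K_{n_j}$ as $\tau\to0$. Fix $\tau$ so that the distance is at most $\delta/4$ for all $j$.

The enlarged Vandermonde matrices have full column rank. So we can move all $\bar M$ points into generic position while changing each projection by at most $\delta/4$. Take the tree constructed above for this configuration and the threshold $\delta/2$. Intersect its nodes with the original index set $X$, and drop the empty ones.

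For each node $A$ of the new tree, $1_{X\setminus A}K_{n_j}1_A$ is within $\delta/2$ of a submatrix of the corresponding block for the enlarged configuration. Hence the cost of the new tree at threshold $\delta$ is at most that of the old tree at threshold $\delta/2$. ∎

## 4 FFT for arbitrary weights

We can now state the main result.

**Theorem 3 (Orthogonal FFT for arbitrary weights).** *Let $X\subset\mathbb R^d$ be any set of $M$ points with positive weights. Let $n_1<\dots<n_J=n$ be degrees, let $0<\varepsilon\le1/2$, and put $\bar M=M+\dim\Pi_n^d$. There are an orthogonal matrix $F$ adapted to these degrees and a product $G$ of at most*
$$
J^2\,\bar M^{2-2/d}\,2^{C\sqrt{\log\bar M}}\,\log^2(1/\varepsilon)
$$
*rotations with $\|F-G\|\le\varepsilon$. The constant $C$ depends only on $d$.*

*Proof.* Put $H=\lceil\sqrt{\log\bar M}\rceil$ and $\delta=\varepsilon(24M^2)^{-H-2}$. Apply Theorem 1 to the tree of Theorem 2. Since $\log(1/\delta)=\log(1/\varepsilon)+O(\log^{3/2}\bar M)$, the bound follows after enlarging $C$. ∎

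The inverse $F^\top$ is approximated equally well by $G^\top$, which has the same number of rotations. For continuous weights we obtain the following.

**Corollary 1.** *Let $\mu$ be a positive measure on $\mathbb R^d$ with finite moments whose support lies in no algebraic hypersurface. Let $n\ge2$, $N=\dim\Pi_n^d$, $0<\gamma\le1$ and $0<\varepsilon\le1/2$. There are a positive cubature formula $(X,w)$, exact on $\Pi^d_{2n}$ and with at most $2^dN$ nodes, and a $\mu$-orthonormal basis $\varphi_1,\dots,\varphi_N$ of $\Pi_n^d$, with the following properties.*

*i.) If $i\le\dim\Pi_k^d$, then $\deg\varphi_i\le(1+\gamma)k$.*

*ii.) Each $\varphi_i$ is orthogonal to all polynomials of degree less than $\deg\varphi_i/(1+\gamma)$.*

*iii.) The matrix $[\sqrt{w_x}\varphi_i(x)]$ is within $\varepsilon$ of $N$ columns of a product of at most $\gamma^{-2}N^{2-2/d}2^{C\sqrt{\log N}}\log^2(1/\varepsilon)$ rotations.*

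*Proof.* By Tchakaloff's theorem [2], $\mu$ has a positive cubature formula that is exact on $\Pi_{2n}^d$ and has at most $\dim\Pi_{2n}^d\le2^dN$ nodes. Sampling is then an isometry from $\Pi_n^d\subset L^2(\mu)$ onto $S_n$.

Apply Theorem 3 to the degrees $0$, $n$, and all $\lfloor(1+\gamma)^j\rfloor<n$ with $j\ge0$. There are $O(\gamma^{-1}\log n)$ of them. The $N$ columns of $F$ that span $S_n$ define the $\varphi_i$. We order them so that each $\Pi^d_{n_j}$ is spanned by an initial segment. For every integer $0\le k\le n$, one of the chosen degrees lies in $[k,(1+\gamma)k]$. This gives i.) and ii.). ∎

For $d=2$ and $\gamma=1/\log n$ this is the statement made in the introduction.

*Example 1.* Take $d=2$, $J=1$ and $M\ge\dim\Pi_n^2$. Let $P$ be the coordinate projection that selects the columns of $F$ spanning $S_n$. Then $\|K_n-GPG^\top\|\le2\varepsilon$. So the values of the weighted least squares polynomial of degree $n$, at any fixed $M$ points in the plane, can be computed from the data in $M^{1+o(1)}\log^2(1/\varepsilon)$ operations. The error is at most $2\varepsilon$ times the weighted norm of the data. The points may cluster at many scales or lie on a curve.

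*Remark 1.* Applying $R$ rotations in floating point arithmetic with unit roundoff $u\ll1/R$ causes a normwise relative error $O(Ru)$ [14, Sect. 19.6]. Once the angles are known, $O(\log(\bar M/\varepsilon))$ bits therefore suffice to run the transform. Computing the angles may require much higher precision.

*Remark 2.* The proofs use only three properties of the spaces $\Pi_k^d$: the inclusion $\Pi_k^d\Pi_l^d\subseteq\Pi_{k+l}^d$ with $1\in\Pi_0^d$, the bounds (1) up to constant factors, and the density of generic configurations. The last property holds for real analytic functions on any connected manifold. Hence Theorem 3, with other constants, also holds for spherical polynomials on $S^d$ and for real trigonometric polynomials on the $d$-torus. It holds as well for the real-valued polynomials on a weight lattice of rank $d$, filtered by the m-degree used in [22]. In each case the sample points and weights are arbitrary.

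## 5 Graded transforms and matrix multiplication

The bound of Theorem 3 grows with the number of degrees to be respected. We now show that respecting all of them meets an obstruction, at least for exact algorithms. It appears arbitrarily close to the Chebyshev transform of type $C_2$, which is graded and fast [22].

*Example 2.* Let $\mu_0$ be the image of the normalized Lebesgue measure on $[0,\pi]^2$ under the map
$$
(\vartheta,\vartheta')\mapsto(\cos\vartheta+\cos\vartheta',\ \cos\vartheta\cos\vartheta').
$$
The functions
$$
T_{a,b}=\cos a\vartheta\cos b\vartheta'+\cos b\vartheta\cos a\vartheta',\qquad a\ge b\ge0,
$$
are polynomials of degree $a$ in the new variables, and they form an orthogonal basis for $\mu_0$. Let $(X_n,w^0)$ be the image of the uniform measure on the grid
$$
\vartheta,\vartheta'\in\{(2p+1)\pi/(2n+2):0\le p\le n\}.
$$
It has $N=\dim\Pi_n^2$ points and is exact for $\mu_0$ on $\Pi^2_{2n+1}$. So it is a Gaussian cubature formula [21], and $X_n$ is unisolvent for $\Pi_n^2$. Up to an affine change of variables, this is the $C_2$ model of [22].

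All weights $w$ on $X_n$ that are close to $w^0$ are Gaussian as well. Indeed, define $q\in\Pi^2_{2n+1}$ by
$$
\int qf\,d\mu_0=\sum_x(w_x-w_x^0)f(x)\qquad\text{for all }f\in\Pi^2_{2n+1}.
$$
For $w$ close to $w^0$ the measure $(1+q)\mu_0$ is positive, and $(X_n,w)$ is a Gaussian cubature formula of degree $2n+1$ for it.

We measure exact algorithms by *linear circuits*. These are directed acyclic graphs with distinct input and output nodes and with complex constants on the edges. Each node other than an input forms the indicated linear combination of its predecessors. The size is the number of edges. Sparse matrix factorizations are special cases. The graph and the constants may depend on $w$ in any way.

Recall that the complex tensors of border rank at most $s$ form the Zariski closure of those of rank at most $s$. By Bini's theorem, the tensor of $m\times m$ matrix multiplication has border rank at least $m^\omega$ [5, Chs. 15, 20]. The proof below uses the familiar device of differentiating a circuit with respect to its constants.

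**Theorem 4 (Lower bound for graded transforms).** *Let $n\ge42$ and $m=\lfloor n/42\rfloor$. For almost all positive weights $w$ on $X_n$, every linear circuit that exactly computes a graded orthogonal matrix of $(X_n,w)$ has size at least $m^\omega/9$. This is of order $N^{\omega/2}$. In particular, the bound holds for Gauss–Jacobi transforms with weights arbitrarily close to $w^0$, whatever orthonormal bases are chosen in the individual degrees.*

*Proof.* Let $s$ be the largest integer less than $m^\omega/9$. Suppose that the set of weights having a graded matrix $F$ with a circuit of size at most $s$ is not a null set. Then $s\ge N$, since every output needs an edge. The degree operator
$$
\Delta(w)=\sum_{k=0}^nk(K_k-K_{k-1})=nI-\sum_{k=0}^{n-1}K_k
$$
does not depend on the choice of $F$. It equals $F\Lambda F^\top$ with $\Lambda$ diagonal. Reversing the edges of a circuit transposes its matrix. So for these weights, $\Delta(w)$ has a circuit of size at most $2s+N\le3s$.

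Consider the trilinear form
$$
\tau_w(f,g,h)=\frac{d}{dt}\Big|_{t=0}\big\langle f,\Delta(w\exp(2tg))\,h\big\rangle,\qquad f,g,h\in\mathbb R^{X_n}.
$$

*Claim 1. The border rank of $\tau_{w^0}$ is at most $3s$.*

For a fixed graph with edge constants $z$, let $A(z)$ be the matrix computed. Its entries are sums over paths, so each $\partial A/\partial z_e$ has rank at most one.

There are finitely many graphs to consider, and $\Delta$ is semialgebraic. So for one graph, the equation $A(z)=\Delta(w)$ is solvable for all $w$ in a nonempty open set. A solution $z(w)$ can be chosen semialgebraically, and it is then smooth on a smaller open set [4]. There the chain rule gives
$$
d\Delta=\sum_e\frac{\partial A}{\partial z_e}\,dz_e,
$$
so $\tau_w$ has rank at most $3s$.

The tensor $\tau_w$ is real analytic on the connected set of all positive weights. Hence the polynomial equations for border rank at most $3s$ hold for every $w$. This proves Claim 1.

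*Claim 2. The tensor of $m\times m$ matrix multiplication is a linear combination of three restrictions of $\tau_{w^0}$.*

Replacing $w$ by $w\exp(2tg)$ replaces $S_k$ by $\exp(tg)S_k$. So the derivative of $K_k$ is $(I-K_k)gK_k+K_kg(I-K_k)$. Let $f$ and $h$ be the vectors that represent $T_{a,b}$ and $T_{a',b'}$, where $a,a'\le n$. Let $g=T_{c,c'}$. If $a+a'+c\le2n+1$, the exactness of the cubature formula gives
$$
\tau_{w^0}(f,g,h)=-|a-a'|\int T_{a,b}\,T_{a',b'}\,T_{c,c'}\,d\mu_0 . \tag{7}
$$

For positive integers $p,q,r$, let $[p,q,r]$ be the mean of $\cos p\vartheta\cos q\vartheta\cos r\vartheta$ over $[0,\pi]$. It equals $1/4$ if one of the three numbers is the sum of the other two, and it is $0$ otherwise. The integral in (7) is twice
$$
[a,a',c][b,b',c']+[a,a',c'][b,b',c]+[a,b',c'][b,a',c]+[a,b',c][b,a',c'] . \tag{8}
$$

Put $U=7m$. For $e\in\{-1,0,1\}$ and $i,j,k,i',j',k'\in\{1,\dots,m\}$ take
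$$
\begin{aligned}
(a,b)&=(3U+k+e,\ U+i-k),\\
(a',b')&=(3U+k',\ 2U+j-k'),\\
(c,c')&=(5U+j'+e,\ 4U+i').
\end{aligned}
$$
Each entry is within $2m$ of the indicated multiple of $U$. In particular $a,a'\le n$ and $a+a'+c\le83m\le2n+1$.

The first factors of the first three terms of (8) belong to the multiples $(3,3,5)$, $(3,3,4)$ and $(3,2,4)$. They vanish, because $U>6m$. The last term equals $1/16$ if $c=a+b'$ and $c'=a'+b$, and it vanishes otherwise.

We thus obtain a restriction $\tau^{(e)}$ of $\tau_{w^0}$, indexed by the pairs $(i,k)$, $(k',j)$ and $(i',j')$. Its entries are
$$
-\tfrac18\,|k-k'+e|\qquad\text{if } j'=j+k-k'\text{ and } i'=i+k'-k,
$$
and $0$ otherwise. For an integer $x$, the number $|x+1|-2|x|+|x-1|$ is $2$ if $x=0$ and $0$ otherwise. Hence
$$
-4\big(\tau^{(1)}-2\tau^{(0)}+\tau^{(-1)}\big)
$$
has the entry $1$ when $(i,j,k)=(i',j',k')$, and $0$ elsewhere. This is the matrix multiplication tensor, which proves Claim 2.

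Together the claims give $m^\omega\le9s$, a contradiction. The last assertion of the theorem follows from Example 2. ∎

*Remark 3.* Theorem 4 shows that an exact bivariate analogue of the theorem of Driscoll, Healy and Rockmore would force $\omega=2$. It says nothing about approximate graded transforms. For those, one can apply Theorem 3 separately to each pair of degrees $k-1,k$. In two variables, with $O(N)$ nodes, this gives $N^{3/2+o(1)}\log^2(1/\varepsilon)$ operations. We do not know the true exponent of graded transforms in either model.
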